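\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.78]{geometry}
\usepackage{amsmath,amsthm,amssymb,url}

\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the lower bounds on $H$-free extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avis and Tiwary showed that the travelling salesman polytope keeps extension
complexity $2^{\Omega(N)}$ when the subtour constraints are left to an oracle.
They also showed that three $NP$-hard matching polytopes keep super-polynomial
extension complexity when the odd set inequalities are treated in this way.
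We prove all four bounds from scratch, the last three with larger exponents.
The main step is an elementary proof, about a page long, of Rothvo\ss's theorem
on the matching polytope. It sums one inequality around a pentagon and bounds
the error by Jensen's inequality. Each of the four problems then takes one
short, explicit construction.

\medskip\noindent
\emph{Keywords:} extension complexity, nonnegative rank, matching polytope,
travelling salesman polytope
\end{abstract}

\section{Introduction}

A lower bound on extension complexity rules out small linear programs without
any assumption about $P$ and $NP$. It does not by itself distinguish easy
problems from hard ones, because the matching polytope already needs
exponentially many inequalities \cite{Rothvoss}. Avis and Tiwary \cite{AT}
therefore let an oracle handle a set $H$ of valid inequalities and measured the
extension complexity of what remains. In this \emph{$H$-free} model every
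problem in $P$ becomes easy, essentially by definition. Their main result is
that the following problems stay hard.

\begin{description}
\item[The TSP:] With $H$ the subtour constraints, the $H$-free extension
complexity for $N$ cities is $2^{\Omega(N)}$.
\item[Matching problems:] With $H$ the odd set inequalities, it is
$2^{\Omega(N^{1/4})}$ for induced matchings in suitable bipartite graphs with
$O(N)$ vertices and edges. It is super-polynomial, again in bipartite graphs,
for maximal matchings and for edge disjoint pairs of a perfect matching and a
large matching.
\end{description}

The proofs in \cite{AT} rest on two different lower bounds. The matching
results go back to the correlation polytope \cite{FMPTW}, by way of stable set
and satisfiability polytopes \cite{AT13} and three $NP$-hardness reductions.
Kaibel and Weltge \cite{KW} gave a very short proof for the correlation
polytope, but the reduction in \cite{FMPTW} turns it into only
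$2^{\Omega(\sqrt N)}$ for the TSP. The full TSP bound is taken from Rothvo\ss's
theorem, and most of the difficulty lies there.

Rothvo\ss{} proves a corruption bound for rectangles by sorting random
partitions into good, small and bad ones. Braun and Pokutta \cite{BP} and Sinha
\cite{Sinha} recast the argument in terms of common information and extend it to
approximations; see also the book \cite{RY}. Two recent preprints
\cite{OpenAI,PP} obtain exponential bounds even for semidefinite formulations,
with considerably heavier tools.

Here we prove Rothvo\ss's bound directly and derive all four results from it.
The configuration we use is not new. The random partition, and the comparison
of cuts crossed once, three times and more often, are due to Rothvo\ss. Treating
a whole factorization at once, by a direct sum over blocks, follows \cite{BP}.
Five crossing edges with blocks of two edges appear in \cite{Sinha}. Our
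contribution is the analysis. Inequality (\ref{eq:pentagon}) below holds for
\emph{every} term of a factorization and \emph{every} partition, and its error
terms can simply be added up. So there are no bad cases to set aside, and
neither rectangles nor entropy are needed. On the polyhedral side we use only
Farkas' lemma.

For induced matchings we obtain $2^{\Omega(\sqrt N)}$, and for the other two
matching problems $2^{\Omega(N)}$ on $N$ vertices.

\section{Background}

An \emph{extended formulation} (EF) of a polyhedron $Q\subseteq\RR^d$ is a
system of linear equations and inequalities in variables $(x,w)$ whose solution
set projects onto $Q$ under $(x,w)\mapsto x$. The \emph{extension complexity}
$\xc(Q)$ is the least number of inequalities in an EF of $Q$.

We use Farkas' lemma in its affine form \cite[Chapter 7]{Schrijver}. Take a
feasible system consisting of linear equations and inequalities
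$\ell_1\ge0,\dots,\ell_r\ge0$. If an affine function is nonnegative on the
solution set, then on that set it equals $\lambda_0+\sum_t\lambda_t\ell_t$ for
some $\lambda_0,\dots,\lambda_r\ge0$.

For a set $U$ of vertices of a graph, $E(U)$ is the set of edges inside $U$ and
$\delta(U)$ is the set of edges leaving $U$. We write $x(B)=\sum_{e\in B}x_e$.
Every matching satisfies the \emph{odd set inequalities}
\begin{equation}\label{eq:odd}
x(E(U))\le (|U|-1)/2,\qquad |U|\text{ odd}.
\end{equation}
For even $n$, their slacks at the perfect matchings $M$ of $K_n$ form the matrix
\[
S_n(U,M)=\frac{|U|-1}{2}-|M\cap E(U)|=\frac{|M\cap\delta(U)|-1}{2}.
\]
Its \emph{nonnegative rank} $\rk(S_n)$ is the least $r$ for which
\begin{equation}\label{eq:fact}
S_n(U,M)=\sum_{t=1}^r f_t(U)\,g_t(M)\qquad\text{with all } f_t,g_t\ge0 .
\end{equation}

\section{$H$-free extensions and nonnegative rank}

Fix an irredundant linear description of a polytope $Q$, and let $H$ be a set of
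inequalities valid for $Q$. Discard the inequalities of the description that are
implied by $H$. The others define a polyhedron $Q_H$, possibly unbounded, and
$\xc(Q_H)$ is the \emph{$H$-free extension complexity} of $Q$ \cite{AT}. We use
only the fact that $Q_H$, $H$ and the affine hull $\aff(Q)$ together describe
$Q$. The conventions chosen when $Q$ is not full dimensional therefore play no
role.

The observation in \cite{AT} that the model captures $P$ needs no
simplification. Linear programming is $P$-complete, so a problem in $P$ reduces
to an explicit linear program. If $H$ consists of all its inequalities, then $H$
is separable in polynomial time and no inequality is left to define $Q_H$.

For the lower bounds, say that $Q$ \emph{encodes the matchings of $K_n$} if
there are a face $\Phi$ of $Q$ and an affine map $z$ into $\RR^{E(K_n)}$ such
that
\begin{description}
\item[(a)] $z$ sends every vertex of $\Phi$ to the incidence vector of a
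matching of $K_n$, and
\item[(b)] every perfect matching of $K_n$ arises in this way.
\end{description}
The next lemma is Yannakakis' factorization argument \cite{Yannakakis}, combined
with the idea from \cite{AT} of restoring $H$ by means of a small formulation.

\begin{lemma}\label{lem:transfer}
Suppose that $Q$ encodes the matchings of $K_n$, with $n$ even. Let
$R\supseteq Q$ be a polyhedron on which all inequalities of $H$ hold. Then
$\xc(Q_H)\ge \rk(S_n)-\xc(R)-1$.
\end{lemma}

\begin{proof}
We have $Q=Q_H\cap R\cap\aff(Q)$, and so $\Phi=Q_H\cap R\cap\aff(\Phi)$. Write
smallest EFs of $Q_H$ and $R$ side by side, with separate extra variables, and
add the equations of $\aff(\Phi)$. This is an EF of $\Phi$ with
$r=\xc(Q_H)+\xc(R)$ inequalities $\ell_t\ge0$. By (a), the slack of $z(x)$ in
the odd set inequality for $U$ is nonnegative on all solutions. By Farkas' lemma
it equals $f_0(U)+\sum_{t=1}^r f_t(U)\ell_t$ on them, with all $f_t(U)\ge0$. By
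(b), for each perfect matching $M$ there is a solution at which $z(x)$ is the
incidence vector of $M$. Let $g_t(M)$ be the value of $\ell_t$ there, and let
$g_0(M)=1$. This factors $S_n$ with $r+1$ terms.
\end{proof}

The hypothesis survives if $H$ is replaced by a subset. Taking $H$ empty shows
that every bound below also holds for $\xc(Q)$ itself.

\section{The odd set slack matrix}

We first note that a choice among few alternatives says little about a typical
one of many random bits. For $h:\{\pm1\}^m\to\RR$ and uniformly random
$\sigma\in\{\pm1\}^m$, put
\[
\Delta_j h=\bigl|\,\EE[h\mid\sigma_j=1]-\EE[h\mid\sigma_j=-1]\,\bigr|
          =2\,\bigl|\EE[\sigma_jh(\sigma)]\bigr| .
\]
The proof of the following lemma is the standard estimate for a maximum of
random signed sums, as in \cite{Massart}.

\begin{lemma}\label{lem:bits}
If $h_1,\dots,h_r\ge0$ and $h_1+\dots+h_r=1$ on $\{\pm1\}^m$, then
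\[
\frac1m\sum_{j=1}^m\sum_{t=1}^r\Delta_jh_t\le\sqrt{\frac{8\ln r}{m}} .
\]
\end{lemma}

\begin{proof}
Call the left side $2\lambda$. Let $s_t\in\{\pm1\}^m$ list the signs of the
numbers $\EE[\sigma_jh_t]$, so that
$\lambda m=\EE\sum_t h_t(\sigma)\,(s_t\cdot\sigma)$. By Jensen's inequality and
$h_t\le1$,
\[
e^{\lambda^2m}\le\EE\sum_t h_t(\sigma)\,e^{\lambda\, s_t\cdot\sigma}
\le r(\cosh\lambda)^m\le r\,e^{\lambda^2m/2}.
\]
Hence $\lambda^2\le 2\ln r/m$.
\end{proof}

\begin{theorem}[Rothvo\ss]\label{thm:rank}
If $m\ge1$ is an integer and $n\ge 6m+4$ is even, then $\rk(S_n)\ge e^{m/800}$.
In particular $\rk(S_n)=2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Take a factorization (\ref{eq:fact}).

\emph{The configuration.} Choose ten \emph{core} vertices $a_i,b_i$, where
$i\in\ZZ_5$. Let $A=\{a_i: i\in\ZZ_5\}$ and $J=\{a_ib_i: i\in\ZZ_5\}$, and put
\[
A_i=A\setminus\{a_i,a_{i+1}\},\qquad
J_i=\bigl(J\setminus\{a_ib_i,\,a_{i+1}b_{i+1}\}\bigr)
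      \cup\{a_ia_{i+1},\,b_ib_{i+1}\}.
\]
Counting crossing edges gives the following table.
\[
\begin{array}{c|ccccc}
 &(A,J)&(A_i,J_i)&(A,J_i)&(A_i,J)&(A_i,J_{i+2})\\ \hline
\text{crossing edges}&5&3&3&3&1\\
\text{slack}&2&1&1&1&0
\end{array}
\]

Split the other vertices into $m-1$ \emph{pairs}, $m-1$ \emph{quadruples} and a
remainder of even size. Label two of the perfect matchings of each quadruple by
$+1$ and $-1$. Let $W$ be the union of a uniformly random set of pairs. Let $L$
be the matching made up of all the pairs, a fixed perfect matching of the
remainder, and one of the two labelled matchings of each quadruple, chosen
uniformly and independently. No edge of $L$ ever leaves $W$, so adding $W$ to
the sets and $L$ to the matchings does not change the table.

For a permutation $\pi$ of the $n$ vertices and an index $t$, define the
nonnegative numbers
\begin{align*}
u&=\EE_W\, f_t(\pi(A\cup W)), & v&=\EE_L\, g_t(\pi(J\cup L)),\\
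u_i&=\EE_W\, f_t(\pi(A_i\cup W)), & v_i&=\EE_L\, g_t(\pi(J_i\cup L)).
\end{align*}
For a quantity $X$ depending on $(\pi,t)$, write $\av{X}=\EE_\pi\sum_tX$, with
$\pi$ uniform. Permuting the vertices preserves slacks, so (\ref{eq:fact}) and
the table give
\begin{equation}\label{eq:values}
\av{uv}=2,\qquad \av{u_iv_i}=1,\qquad \av{u_iv_{i+2}}=0 .
\end{equation}

\emph{The pentagon.} Fix $\pi$ and $t$. By (\ref{eq:values}) and nonnegativity,
$u_iv_{i+2}=0$ for all $i$. Among any three elements of $\ZZ_5$, two differ by
$2$. Hence at most two of the five products $u_iv_i$ are nonzero. Also, with
$\mu=\min(u,u_i)$,
\[
u_iv_i=\mu v+(u_i-\mu)v_i+\mu(v_i-v)\le uv+|u-u_i|\,v_i+u_i\,|v-v_i| .
\]
Applying this to the nonzero products, we get
\begin{equation}\label{eq:pentagon}
\sum_{i}u_iv_i\le 2uv+\sum_{i}\bigl(|u-u_i|\,v_i+u_i\,|v-v_i|\bigr).
\end{equation}
By (\ref{eq:values}), summing over $t$ and averaging over $\pi$ yields
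\begin{equation}\label{eq:gap}
5\le4+\sum_{i}\bigl(\av{|u-u_i|\,v_i}+\av{u_i\,|v-v_i|}\bigr).
\end{equation}

\emph{The ten error terms.} We show that each is at most
$\varepsilon=\sqrt{8\ln r/m}$. Fix $i$.

Regard $\{a_i,a_{i+1}\}$ as pair number $m$. For $\sigma\in\{\pm1\}^m$ let
$U_\sigma$ be the union of $A_i$ and the pairs $j$ with $\sigma_j=1$, and put
\[
h^\pi_t(\sigma)=f_t(\pi U_\sigma)\,v_i .
\]
Then $\Delta_mh^\pi_t=|u-u_i|\,v_i$. The entries $(A_i,J_i)$ and $(A,J_i)$ of
the table show that $\sum_th_t^\pi=1$. Let $\tau$ be a permutation that exchanges
pairs $j$ and $m$ and fixes all other vertices. It preserves each matching
$J_i\cup L$, so $h_t^{\pi\tau}$ is $h_t^\pi$ with coordinates $j$ and $m$
exchanged. Since $\pi\tau$ is uniform, $\av{\Delta_jh}=\av{\Delta_mh}$ for all
$j$. Lemma~\ref{lem:bits}, averaged over $\pi$, now gives
$\av{|u-u_i|\,v_i}\le\varepsilon$.

For the other term, regard $\{a_i,a_{i+1},b_i,b_{i+1}\}$ as quadruple number
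$m$, with its matching in $J$ labelled $+1$ and its matching in $J_i$ labelled
$-1$. Let $M_\sigma$ use the matching labelled $\sigma_j$ on quadruple $j$ and
agree with $J\cup L$ outside the quadruples. This time put
\[
h^\pi_t(\sigma)=u_i\,g_t(\pi M_\sigma).
\]
Then $\Delta_mh^\pi_t=u_i\,|v-v_i|$, and the entries $(A_i,J_i)$ and $(A_i,J)$
show that $\sum_th_t^\pi=1$. The two labelled matchings of each quadruple form an
alternating $4$-cycle. So some permutation $\tau$ exchanges quadruples $j$ and
$m$, respects the labels, and fixes all other vertices. It preserves each set
$A_i\cup W$, so again $h_t^{\pi\tau}$ is $h_t^\pi$ with coordinates $j$ and $m$
exchanged. As before, $\av{u_i\,|v-v_i|}\le\varepsilon$.

Thus (\ref{eq:gap}) gives $1\le10\varepsilon$, that is, $\ln r\ge m/800$.
\end{proof}

By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:rank}, to prove
$\xc(Q_H)=2^{\Omega(n)}$ it suffices to check that $Q$ encodes the matchings of
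$K_n$ and to exhibit a polyhedron $R$ as in the lemma with $\xc(R)$ polynomial
in $n$. We now do this for each problem. The bounds are asymptotic, so we take
$N$ large throughout.

\section{The travelling salesman problem}

Let $Q$ be the convex hull of the Hamiltonian cycles of $K_N$. Let $H$ consist
of $x\ge0$ and the subtour constraints $x(E(U))\le|U|-1$ for nonempty proper
subsets $U$ of the cities.

For $R$ we take the usual flow formulation. It requires $x\ge0$ and
$x(\delta(k))=2$ at every city $k$. For each $k\ne N$ it also requires a flow of
value $2$ from $k$ to $N$ in which each edge $e$ has capacity $x_e$ in both
directions. There are $O(N^3)$ inequalities, and every tour is feasible. The
flows force $x(\delta(U))\ge2$, so $x(E(U))=|U|-x(\delta(U))/2\le|U|-1$ on $R$.

\begin{theorem}
The $H$-free extension complexity of the TSP polytope on $N$ cities is
$2^{\Omega(N)}$.
\end{theorem}

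\begin{proof}
The encoding is essentially that of Yannakakis \cite{Yannakakis}. Let $n$ be the
largest even number with $2n\le N$. Cover the cities by $n$ disjoint paths, the
$j$th having ends $c_j\neq d_j$. Let $\Phi$ be the face spanned by the tours that
contain all these paths and otherwise use only edges of the form $c_jc_k$ or
$d_jd_k$. Put $z_{jk}=x_{c_jc_k}$. Such a tour has exactly one edge $c_jc_k$ at
each $c_j$, which gives (a). For (b), renumber so that the given perfect matching
is $\{1,2\},\{3,4\},\dots,\{n-1,n\}$. The paths and the corresponding edges
$c_jc_k$ are completed to a tour by $d_2d_3,\,d_4d_5,\dots,d_nd_1$.
\end{proof}

\section{Hard matching problems}

In this section $G=(V_1\cup V_2,E)$ is bipartite, and $H$ consists of the odd set
inequalities (\ref{eq:odd}) of $G$ and the bounds $0\le x\le1$. Let
\[
R_G=\{x\ge0:\ x(\delta(k))\le1\text{ for every vertex }k\}.
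\]
This contains all matchings of $G$. It satisfies $H$, because for odd $|U|$ and
$x\in R_G$,
\[
x(E(U))\le\min(|U\cap V_1|,|U\cap V_2|)\le(|U|-1)/2 .
\]
We take $R=R_G$ for the first two problems, so only the encodings remain to be
given.

\subsection{Induced matchings}

A matching is \emph{induced} if the vertices it covers span no further edge.
The induced matching polytope is the convex hull of these matchings.

\begin{theorem}\label{thm:induced}
For every $N$, some bipartite graph with $O(N)$ vertices and edges has an induced
matching polytope of $H$-free extension complexity $2^{\Omega(\sqrt N)}$.
\end{theorem}

\begin{proof}
Let $n=2\lceil\sqrt N\rceil$. Replace each edge $e=jk$ of $K_n$, where $j<k$, by
a path $j,a_e,b_e,c_e,k$, and attach a pendant edge $b_ed_e$. The graph has
$O(N)$ vertices and edges. It is bipartite, with the vertices $a_e,c_e,d_e$ on
one side. The inequalities
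\[
x_{ja_e}+x_{b_ed_e}\le1,\qquad x_{kc_e}+x_{b_ed_e}\le1
\]
hold for all induced matchings. Let $\Phi$ be the face where they are all tight,
and put $z_e=x_{ja_e}$. On $\Phi$ we also have $z_e=x_{kc_e}$. So an edge $e$
with $z_e=1$ uses up both of its ends, which gives (a).

For (b), given $M$, take $ja_e$ and $kc_e$ for $e\in M$, and $b_ed_e$ for
$e\notin M$. Every edge not taken has an uncovered end, namely $b_e$ if $e\in M$
and $a_e$ or $c_e$ if $e\notin M$. So this matching is induced, and it lies in
$\Phi$.
\end{proof}

\subsection{Maximal matchings}

Let $MM(G)$ be the convex hull of the inclusion-maximal matchings of $G$.

\begin{theorem}\label{thm:maximal}
For every $N$, some bipartite graph $G$ on $N$ vertices has
$\xc(MM(G)_H)=2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
Let $n$ be the largest even number with $4n\le N$. Take disjoint paths
$j,p_j,q_j,j'$ for $1\le j\le n$, add a \emph{link} $jk'$ for all $j<k$, and pad
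with isolated vertices. The graph is bipartite, with the vertices $j,q_j$ on one
side. Let $\Phi$ be the face where $x_{p_jq_j}=0$ for all $j$, and put
$z_{jk}=x_{jk'}$ for $j<k$.

A maximal matching in $\Phi$ cannot have links at both $j$ and $j'$, since
$p_jq_j$ could then be added to it. So each path meets at most one of its links,
which gives (a).

For (b), the links corresponding to a perfect matching of $K_n$ cover exactly one
end of each path. Match the other end to its neighbour on the path. One inner
vertex of each path stays uncovered, and no two of these are adjacent. So the
matching is maximal, and it lies in $\Phi$.
\end{proof}

\subsection{A perfect matching and a disjoint matching}

Let $MPM(G,s)$ be the convex hull of the pairs $(x,y)$ in which $x$ is a perfect
matching of $G$ and $y$ is a matching with at least $s$ edges, none of them in
$x$. The number of vertices must be even, or this polytope is empty.

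Here $H$ contains the inequalities above for both $x$ and $y$, and the odd cut
inequalities $x(\delta(U))\ge1$ for odd $|U|$. Let $R$ be the part of
$R_G\times R_G$ where $x(\delta(k))=1$ at every vertex $k$. On $R$ we have
$x(\delta(U))=|U|-2x(E(U))\ge1$ for odd $|U|$, so all of $H$ holds.

\begin{theorem}
For every even $N$, some bipartite graph $G$ on $N$ vertices has
$\xc(MPM(G,N/3)_H)=2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
Let $n$ be the largest even number with $6n\le N$. Take the paths and links of
the previous proof, close each path into a hexagon $j,p_j,q_j,j',p'_j,q'_j$, and
pad with isolated edges. The graph is still bipartite. The two perfect matchings
of hexagon $j$ are
\[
I_j=\{jp_j,\ q_jj',\ p'_jq'_j\},\qquad I'_j=\{j'p'_j,\ q'_jj,\ p_jq_j\}.
\]
Let $\Phi$ be the face where $x$ uses no link and $y$ covers every $p_j$ and
$p'_j$. Put $z_{jk}=y_{jk'}$ for $j<k$.

Consider a vertex $(x,y)$ of $\Phi$. If $y$ had links at both $j$ and $j'$, it
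would have to contain both $p_jq_j$ and $p'_jq'_j$. But $x$ contains $I_j$ or
$I'_j$, and hence one of these two edges. This gives (a).

For (b), put into $y$ the links corresponding to a perfect matching of $K_n$. If
$j$ is covered by a link, put $I_j$ into $x$ and $p_jq_j,\,j'p'_j$ into $y$.
Otherwise $j'$ is covered, and we put $I'_j$ into $x$ and $p'_jq'_j,\,jp_j$ into
$y$. Add the isolated edges to $x$. Then $x$ is perfect and disjoint from the
matching $y$. Since $N\le6n+10$, the size of $y$ is $5n/2\ge N/3$ once $n\ge8$.
So $(x,y)\in\Phi$.
\end{proof}

\section{Concluding remarks}

All four lower bounds of Avis and Tiwary follow from the single matrix $S_n$,
and the bound for $S_n$ comes from the gap between $5$ and $4$ in
(\ref{eq:gap}).

The two auxiliary theorems of \cite{AT} on satisfiability polytopes were not
needed, but they follow in the same way. Take a variable $w_e$ for each edge of
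$K_n$ and a clause $w_e\vee w_f$ for each two adjacent edges. The convex hull of
the satisfying assignments encodes the matchings of $K_n$ through $z_e=1-w_e$.
This gives $2^{\Omega(\sqrt N)}$ for 2-CNF formulas in $N$ variables. Now give
each occurrence of $w_e$ its own copy, and tie the copies together by a cycle of
implications. Add a fresh variable to each clause, and let $\Phi$ be the face
where the fresh variables vanish. This gives a super-polynomial bound for 3-CNF
formulas in which each variable has at most two positive occurrences and at most
one negative occurrence.

We have not tried to optimize the constant in Theorem~\ref{thm:rank}. Nor is the
exponent in Theorem~\ref{thm:induced} the best available: the much harder bounds
of \cite{GJW,PP} for stable sets in graphs of bounded degree improve it, through
the reduction used in \cite{AT}.

\end{document}
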